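# Multi-Output Distributional Fairness via a Single Exchange of Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein barycenters have become a standard tool for making a trained model fair. The justification is a structural theorem, stated for multi-output models by Li, Lin, Ghosh and Yang (2025): the closest model satisfying distributional parity transports each group's outputs to the barycenter of the groups. However, existing proofs delegate the difficult step to Brenier's theorem or to the theory of barycenters. In this paper, we give a short proof that assumes no result from optimal transport. Its main step shifts some outputs forward and others backward by one fixed vector. This exchange preserves every group's distribution, and it can lower the error of any coupling that is not deterministic. Beyond basic measure theory, we use only Prokhorov's theorem and the continuity of translations in $L^1$. We obtain the full theorem, including existence and uniqueness of the fair model, the barycenter and the transport maps.

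## 1 Introduction

Many machine learning models return a vector, such as a list of class scores or a learned representation. Such a model satisfies distributional parity when this vector has the same law in every sensitive group. Theorem 1 of Li et al. (2025), which extends a single-output result of Chzhen et al. (2020), identifies the least costly way to achieve parity: apply to each group the optimal transport map to the Wasserstein barycenter.

However, a complete proof has to settle three questions: (1) why the minima are attained; (2) why optimal transport can be carried out by a deterministic map; (3) why every optimal fair model has the stated form. The proof of Li et al. (2025) starts from minimizers, cites Brenier's theorem for (2), and concludes that the transported model is one optimal solution. Most of the work therefore lies in the cited theorem, whose usual proof constructs a convex potential and shows that it is differentiable almost everywhere.

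A small example suggests a more direct answer to (2). Let $Z$ be uniform on $[0,1]$, let $Y=\pm1$ be an independent fair coin, and fix $t\in(0,1)$. Add $t$ to $Z$ when $Y=1$ and $Z<1-t$. Subtract $t$ when $Y=-1$ and $Z>t$. The two displaced masses trade places, so $Z$ remains uniform, while $\mathbb E(Z-Y)^2$ drops by $2t(1-t)$. We show that this move works in any dimension, whenever $Z$ has a density and $Y$ is not a function of $Z$. Our contributions are as follows:

- We answer (2) with this one exchange. The argument uses no duality, convex potential, monotone set or differentiation theorem.
- We answer (1) and (3) by working with one linear problem whose unique solution gives the fair model, the barycenter and the maps together.
- We derive from the same problem the solution under approximate parity, which Li et al. (2025) state for multiple outputs without a written proof.

## 2 Related work

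The earlier work falls into three categories: 1) characterizations of the optimal fair model; 2) constructions of transport maps through potentials; and 3) constructions without potentials.

In the first category, Chzhen et al. (2020) and Le Gouic et al. (2020) independently found the barycenter characterization. Xu & Strohmer (2023) treat outputs of any finite dimension, including uniqueness, and Chzhen & Schreuder (2022) solve the problem with approximate parity for a single output. These works build on existing results about transport maps and barycenters (Brenier, 1991; Agueh & Carlier, 2011). The statements in this paper are thus known, and our contribution is the proof.

In the second category, a convex potential is obtained from duality or cyclical monotonicity, and the map is its gradient (Brenier, 1991; McCann, 1995). This is the result used by Li et al. (2025), in the form of Theorem 1.22 of Santambrogio (2015).

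The third category is closest to our argument. Cuesta & Matrán (1989) and Champion & De Pascale (2014) proceed in two stages: an optimal coupling is monotone, and a monotone coupling is concentrated on a graph. On metric measure spaces, Gigli (2012) and Cavalletti & Huesmann (2015) combine cyclical monotonicity with the fact that two slightly displaced copies of a set of positive measure must overlap. We share this overlap idea, but we use the overlap to write down a cheaper coupling directly. One computation then replaces both stages. To our knowledge, this form of the argument has not appeared before.

The other ingredients are borrowed. The rule selecting which mass to move is the acceptance rule of Metropolis et al. (1953). Testing optimality against perturbations that preserve the marginals is classical; see Ehrlacher et al. (2026) for a recent account. Existence by compactness and uniqueness by averaging two solutions are also standard (Santambrogio, 2015; Alfonsi & Jourdain, 2020).

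## 3 Preliminaries

Let $X\in\mathbb R^d$ be a feature vector and $S\in\mathcal S=\{1,\dots,m\}$ a sensitive attribute, with $p_s=\mathbb P(S=s)>0$. A model is a measurable map $f:\mathbb R^d\times\mathcal S\to\mathbb R^k$, and $\nu_{f|s}$ is the law of $f(X,S)$ given $S=s$. We fix a square-integrable model $f^*$, write $\mu_s=\nu_{f^*|s}$, and define the error
$$\mathcal R(f)=\mathbb E\|f^*(X,S)-f(X,S)\|^2 .$$
We consider only square-integrable models, since all others have infinite error. Models that agree almost surely at $(X,S)$ are identified.

### 3.1 Distributional Parity

**Definition 1.** A model $f$ satisfies *distributional parity* if $\nu_{f|s}$ does not depend on $s$.

### 3.2 Wasserstein Distance and Wasserstein Barycenters

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^k$ with finite second moment. For $\mu,\nu\in\mathcal P_2$, let $\Gamma_{\mu,\nu}$ be the set of their couplings.

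**Definition 2.** The squared Wasserstein distance is
$$\mathcal W_2^2(\mu,\nu)=\inf_{\pi\in\Gamma_{\mu,\nu}}\int\|z-y\|^2\,d\pi(z,y).$$
A coupling attaining the infimum is *optimal*. If the pushforward $(\mathrm{Id},T)\#\mu$ is such a coupling, then $T$ is an *optimal transport map* from $\mu$ to $\nu$.

**Definition 3.** A *barycenter* of $(\mu_s)_{s\in\mathcal S}$ is a minimizer over $\mathcal P_2$ of $\Psi(\nu)=\sum_s p_s\mathcal W_2^2(\mu_s,\nu)$.

### 3.3 Post-processing with a Parity Constraint

The unfairness of a model is
$$\mathcal U(f)=\inf_{\nu\in\mathcal P_2}\sum_s p_s\mathcal W_2^2(\nu_{f|s},\nu).$$
It vanishes exactly under distributional parity, as we verify after Lemma 2. For a tolerance $\alpha\in[0,1]$, the post-processing problem is
$$\min_f\ \mathcal R(f)\quad\text{subject to}\quad \mathcal U(f)\le\alpha\,\mathcal U(f^*).\tag{1}$$

## 4 Structure of Optimal Solution

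We begin with $\alpha=0$. The following is Theorem 1 of Li et al. (2025), with existence and uniqueness made explicit.

**Theorem 1.** *Assume that every $\mu_s$ has a density and a finite second moment. Then*
$$\min_{\mathcal U(f)=0}\mathcal R(f)=\min_{\nu}\sum_{s}p_s\mathcal W_2^2(\mu_s,\nu)=\mathcal U(f^*).\tag{2}$$
*The two minima are attained at a unique $f_0$ and a unique $\nu_0$, respectively. For each $s$ there is an optimal transport map $T_s$ from $\mu_s$ to $\nu_0$, unique $\mu_s$-almost everywhere. The output $f_0(X,S)$ has law $\nu_0$, and*
$$f_0(x,s)=T_s(f^*(x,s)).\tag{3}$$

The proof, given in Appendix A.1, compares both minimizations with one linear problem. A *plan* with *target* $\nu\in\mathcal P_2$ is a tuple $\gamma=(\gamma_s)_{s\in\mathcal S}$ with $\gamma_s\in\Gamma_{\mu_s,\nu}$ for all $s$. Its cost is
$$C(\gamma)=\sum_s p_s\int\|z-y\|^2\,d\gamma_s(z,y).$$
Directly from the definitions,
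$$\Psi(\nu)=\inf_{\gamma\text{ with target }\nu}C(\gamma),\qquad \mathcal U(f^*)=\inf_\nu\Psi(\nu)=\inf_\gamma C(\gamma).\tag{4}$$
We call a plan *optimal* if its cost is $\mathcal U(f^*)$. Compactness provides an optimal plan, the exchange shows that it is deterministic, and averaging shows that it is unique.

The same problem handles every tolerance, as shown in Appendix A.2.

**Proposition 1** (Chzhen & Schreuder, 2022, for $k=1$; Li et al., 2025). *Under the assumptions of Theorem 1, for each $\alpha\in[0,1]$ the unique solution of (1) is*
$$f_\alpha=\sqrt\alpha\,f^*+(1-\sqrt\alpha)f_0 .$$

**Remark:** A randomized model satisfying parity also defines a plan. The proof of Theorem 1 therefore shows that $f_0$ remains the unique optimum when randomization is allowed.

## 5 Conclusion and Discussion

We have proved the barycenter characterization of the optimal fair multi-output model without assuming any optimal transport theory. The density assumption enters only in the exchange step, where it ensures that overlapping masses still overlap after a small translation.

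One limitation is that the exchange needs a density, as Theorem 1 assumes, whereas arguments based on monotonicity also cover some singular distributions. In addition, it does not represent $T_s$ as the gradient of a convex function. That part of Brenier's theorem is not asserted or needed in Theorem 1.

### Broader Impact Statement

This paper concerns the proof of a known result and proposes no new decision procedure. Whether distributional parity is an appropriate requirement depends on the application.

## A Proofs

We use two textbook facts.

- **Prokhorov's theorem** (Billingsley, 1999, Theorem 5.1). A tight sequence of probability measures on a Euclidean space has a subsequence converging weakly to a probability measure.
- **Continuity of translations** (Folland, 1999, Proposition 8.5). If $b\in L^1(\mathbb R^k)$, then $\int|b(z+h)-b(z)|\,dz\to0$ as $h\to0$.

The first lemma is the exchange step. For an event $E$, we say that $Z$ *has density $g$ on $E$* if $\mathbb P(\{Z\in D\}\cap E)=\int_D g$ for every Borel set $D$.

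**Lemma 1.** *Let $Z,Y$ be square-integrable random vectors in $\mathbb R^k$ whose joint law is an optimal coupling. If $Z$ has a density, then $Y=T(Z)$ almost surely for some Borel map $T$.*

**Proof.** Fix a coordinate $j$ and a rational $q$. By the Radon–Nikodym theorem, $Z$ has a density $a$ on $\{Y_j>q\}$ and a density $b$ on $\{Y_j\le q\}$. We take both to be Borel with values in $[0,\infty)$.

Let $h=te_j$, where $t>0$ and $e_j$ is the $j$-th basis vector. Let $\xi$ be uniform on $[0,1]$ and independent of $(Z,Y)$. Define
$$A=\{Y_j>q,\ \ \xi\,a(Z)<b(Z+h)\},\qquad B=\{Y_j\le q,\ \ \xi\,b(Z)<a(Z-h)\},$$
$$Z'=Z+(\mathbf 1_A-\mathbf 1_B)\,h,\qquad w(z)=\min\{a(z),\,b(z+h)\}.$$
For $u,v\ge0$ we have $u\,\mathbb P(\xi u<v)=\min\{u,v\}$. Hence $Z$ has density $w$ on $A$ and density $w(\cdot-h)$ on $B$. In particular, $\mathbb P(A)=\mathbb P(B)=\int w$. The shift swaps these densities: $Z'$ has density $w(\cdot-h)$ on $A$ and density $w$ on $B$. Elsewhere $Z'=Z$, so $Z'$ has the same law as $Z$.

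Optimality, together with $\mathbb E\|Z'\|^2=\mathbb E\|Z\|^2$ and $\mathbb P(A)=\mathbb P(B)$, now gives
$$
\begin{aligned}
0&\le \mathbb E\|Z'-Y\|^2-\mathbb E\|Z-Y\|^2
=-2t\,\mathbb E\big[(\mathbf 1_A-\mathbf 1_B)\,Y_j\big]\\
&=-2t\,\mathbb E\big[(\mathbf 1_A-\mathbf 1_B)(Y_j-q)\big]
=-2t\,\mathbb E\big[\mathbf 1_{A\cup B}\,|Y_j-q|\big].
\end{aligned}
$$
Since $Y_j>q$ on $A$, this forces $\mathbb P(A)=0$. Thus $\int\min\{a(z),b(z+te_j)\}\,dz=0$ for every $t>0$. Letting $t\to0$ and using continuity of translations, we obtain $\int\min\{a,b\}=0$.

It follows that
$$\mathbb P\big(Y_j\le q,\ a(Z)>0\big)=\int_{\{a>0\}}b=0,\qquad \mathbb P\big(Y_j>q,\ a(Z)=0\big)=\int_{\{a=0\}}a=0 .$$
So, almost surely, $Y_j>q$ if and only if $a(Z)>0$. Write $a_{j,q}$ for $a$. There are countably many pairs $(j,q)$, so almost surely
$$Y_j=\sup\{q\in\mathbb Q:\ a_{j,q}(Z)>0\}\qquad\text{for all }j.$$
The right-hand side is a Borel function of $Z$. Replacing its infinite values by $0$ defines the $j$-th coordinate of $T$. ∎

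The second lemma is the usual compactness argument. It does not require densities.

**Lemma 2.** *If plans $\gamma^n$ satisfy $C(\gamma^n)\to\mathcal U(f^*)$, then a subsequence converges weakly, in each component, to an optimal plan.*

**Proof.** The inequality $\|y\|^2\le2\|z\|^2+2\|z-y\|^2$ bounds the second moments of $\gamma_s^n$ uniformly in $n$. These measures are therefore tight, and along a subsequence $\gamma^n_s\to\gamma_s$ weakly for every $s$. Marginals pass to weak limits, so the $\gamma_s$ have first marginals $\mu_s$ and a common second marginal $\nu$. For each $M>0$,
$$\sum_s p_s\int\min\{\|z-y\|^2,M\}\,d\gamma_s\le\lim_n C(\gamma^n)=\mathcal U(f^*).$$
Letting $M\to\infty$ gives $C(\gamma)\le\mathcal U(f^*)$. The inequality at the start of the proof then shows that $\nu\in\mathcal P_2$, so $\gamma$ is an optimal plan. ∎

We can now verify the claim in Section 3.3. If $\mathcal U(f)=0$, then Lemma 2, applied to $f$ in place of $f^*$, gives a plan of cost zero. Its components are concentrated on $\{z=y\}$, so every $\nu_{f|s}$ equals its target. Conversely, parity gives $\mathcal U(f)=0$ by taking $\nu$ to be the common law.

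### A.1 Proof of Theorem 1

*The optimal plan.* By (4) and Lemma 2, there is an optimal plan $\gamma$. Let $\nu_0$ be its target. Each component of an optimal plan is an optimal coupling, since otherwise it could be replaced by a cheaper one. By Lemma 1, each component is therefore concentrated on the graph of a Borel map. In particular, $\gamma_s=(\mathrm{Id},T_s)\#\mu_s$ for an optimal transport map $T_s$ from $\mu_s$ to $\nu_0$.

If $\gamma'$ is also an optimal plan, then so is $(\gamma+\gamma')/2$, whose target is the average of the two targets. Its components are concentrated on graphs too. Thus $\gamma_s$ and $\gamma'_s$ are concentrated on one graph and have the same first marginal, so they are equal. Hence $\gamma$ is the only optimal plan.

*The barycenter and the maps.* By (4), $\Psi(\nu_0)\le C(\gamma)=\inf_\nu\Psi(\nu)$, so $\nu_0$ is a barycenter. If $\nu$ is any barycenter, there are plans with target $\nu$ whose costs tend to $\mathcal U(f^*)$. Lemma 2 then gives an optimal plan with target $\nu$, so $\nu=\nu_0$.

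Any optimal coupling of $\mu_s$ and $\nu_0$ can replace $\gamma_s$ without changing the cost, and so equals $\gamma_s$. Therefore $T_s$ is unique $\mu_s$-almost everywhere.

*The fair model.* Let $\mathcal U(f)=0$, and let $\gamma^f_s$ be the law of $(f^*(X,S),f(X,S))$ given $S=s$. By parity, $\gamma^f$ is a plan, and its cost is $\mathcal R(f)$. Hence $\mathcal R(f)\ge\mathcal U(f^*)$. Equality holds if and only if $\gamma^f=\gamma$, that is, if and only if
$$f(X,S)=T_S(f^*(X,S))\quad\text{almost surely.}$$
The model $f_0$ defined by (3) has law $\nu_0$ in every group. So $\mathcal U(f_0)=0$, the output $f_0(X,S)$ has law $\nu_0$, and $f_0$ is the unique minimizer of the first problem in (2), with value $\mathcal U(f^*)$. ∎

### A.2 Proof of Proposition 1

We use the triangle inequality, as in the geometric argument of Chzhen & Schreuder (2022). Write $V=\mathcal U(f^*)$ and identify each model with its output in $L^2$. Theorem 1 gives $\|f^*-f_0\|_{L^2}^2=V$. Since $f_0$ has the same law in every group,
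$$\mathcal U(f_\alpha)\le\|f_\alpha-f_0\|_{L^2}^2=\alpha V,\qquad \mathcal R(f_\alpha)=(1-\sqrt\alpha)^2V .$$

Now let $f$ be feasible for (1). Lemma 2, applied to $f$, gives couplings $\pi_s\in\Gamma_{\nu_{f|s},\nu}$ with a common target $\nu$ and total cost $\mathcal U(f)$. Given $(X,S)=(x,s)$, draw $Y$ from the conditional law under $\pi_s$ of the second coordinate, given that the first equals $f(x,s)$. Then $Y$ has law $\nu$ in every group, and $\|f-Y\|^2_{L^2}=\mathcal U(f)\le\alpha V$. The laws of $(f^*,Y)$ in the groups form a plan, so
$$\sqrt V\le\|f^*-Y\|_{L^2}\le\|f^*-f\|_{L^2}+\|f-Y\|_{L^2}\le\sqrt{\mathcal R(f)}+\sqrt{\alpha V}.$$
Thus $\mathcal R(f)\ge(1-\sqrt\alpha)^2V$, and $f_\alpha$ is optimal.

If $f$ is also optimal, all three inequalities are equalities. The first gives $Y=f_0$ almost surely, by uniqueness of the optimal plan. The second places $f$ on the segment from $f^*$ to $f_0$ in the Hilbert space $L^2$. The third fixes its distance from $f_0$ at $\sqrt{\alpha V}$. Hence $f=f_\alpha$. ∎
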